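# The forward-backward algorithm and the Douglas–Rachford shadow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward and Douglas–Rachford operators of a monotone inclusion have the same minimal displacement vector, so their orbits separate sublinearly. We determine how far apart they can get. If the single-valued operator is a gradient, then the Douglas–Rachford shadow never leaves the forward-backward iterate by more than the length of the first forward-backward step. The set-valued operator is arbitrary, no solution need exist, and the constant is optimal. For general firmly nonexpansive operators the distance is $o(\sqrt n)$, and this is optimal in the plane. For linear operators we characterize when it stays bounded. We also show that one algorithm converges strongly from every starting point if and only if the other does.

## 1 Introduction

In what follows,

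$$\boxed{X\text{ is a real Hilbert space,}}$$

and

$$\boxed{A\colon X\to X\text{ is firmly nonexpansive and }B\colon X\rightrightarrows X\text{ is maximally monotone.}}$$

Two standard methods for finding a point in $Z:=(A+B)^{-1}0$ iterate the *forward-backward* and the *Douglas–Rachford* operator,

$$T:=T_{\rm FB}:=J_B(\operatorname{Id}-A),\qquad T_{\rm DR}:=\operatorname{Id}-J_A+J_B(2J_A-\operatorname{Id}).$$

The output of the second method is the *shadow sequence* $(J_AT_{\rm DR}^nz)_{n\in\mathbb N}$. We set

$$S:=J_AT_{\rm DR}(\operatorname{Id}+A),$$

so that $(S^nx)_{n\in\mathbb N}$ is the shadow sequence that starts at $x$.

Moursi [13, Theorem 4.2] proved that $\operatorname{Id}-T$ and $\operatorname{Id}-T_{\rm DR}$ have the same range. Hence the two operators share their minimal displacement vector $v$, and Pazy's theorem [19] gives $T^nx-T_{\rm DR}^nz=o(n)$. If the normal problem of [5] has a solution, then both orbits stay near one ray (see Lemma 7.1), with a bound that depends on how far away that solution is. Otherwise there is no solution to which both could be compared. Later work on the inconsistent case (see, e.g., [3], [6], [7]) studies the vector $v$ and the limiting behaviour of individual algorithms.

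*Our aim is to compare the two algorithms directly, iterate by iterate, and to find out how far they can drift apart when neither solutions nor normal solutions are assumed to exist.*

We obtain the following results.

**R1** If $A$ is the gradient of a convex function, then for every $B$, every $x$ and every $n$,
$$\|S^nx-T^nx\|^2\le\|x-Tx\|^2-\|v\|^2$$
(Theorem 4.1). The constant is optimal (Example 4.3), and the shadow cannot be replaced by the governing sequence (Example 4.5).

**R2** For general $A$ we have $\|S^nx-T^nx\|=o(\sqrt n)$ (Proposition 5.1). No better rate holds, even in $\mathbb R^2$ (Theorem 5.2).

**R3** If $A$ is linear, then $(S^nx-T^nx)_{n\in\mathbb N}$ is bounded for all $B$ and $x$ if and only if $A$ is angle-bounded (Theorem 6.2).

**R4** If $A$ is a gradient, or if normal solutions exist, then every orbit of either method is an almost-orbit of the other (Theorem 7.2). In particular, for arbitrary $A$ and $B$, the forward-backward algorithm converges strongly from every starting point if and only if the Douglas–Rachford algorithm does (Corollary 7.3).

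The closest earlier results that we know compare an algorithm with the flow of $\dot u\in-(A+B)u$. Rulla [20] and Nochetto, Savaré and Verdi [16] proved first-order error estimates for the backward Euler scheme for subdifferentials, and [16] also covers angle-bounded operators. From [16] we borrow the idea of charging the error to the dissipation of the scheme through a three-point inequality.

Contreras and Peypouquet [8] bound the distance between the forward-backward iterates and the flow, which gives $O(\sqrt n)$ for constant steps. Following Passty [17] and Miyadera and Kobayasi [12], they prove asymptotic equivalence with the flow for step sizes in $\ell^2\smallsetminus\ell^1$. Our steps are constant and $B$ is arbitrary, and in this setting neither algorithm need follow the flow (see Remark 4.4). Exact equivalences between splitting methods are surveyed in [14], where it is noted that the forward-backward and Douglas–Rachford methods are not equivalent in that sense. To our knowledge, the distance between their orbits has not been studied.

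Section 2 collects the facts that we use, and Section 3 contains the basic inequalities. Sections 4, 5 and 6 treat gradients, general operators and linear operators, respectively. Section 7 draws consequences for convergence.

### Notation

We write $J_A:=(\operatorname{Id}+A)^{-1}$. For a nonempty closed convex set $C$, the symbols $P_C$, $N_C$ and $d_C$ denote its projector, normal cone operator and distance function. Other notation is as in [4].

## 2 Averaged operators and normal solutions

**Fact 2.1.** Let $R\colon X\to X$ be averaged and let $x\in X$. Then $\overline{\operatorname{ran}}(\operatorname{Id}-R)$ is convex. Its element of least norm, $v_R$, satisfies:

1. $R^nx-R^{n+1}x\to v_R$.
2. If $\operatorname{Fix}R=\varnothing$, then $\|R^nx\|\to+\infty$.
3. If $v_R\in\operatorname{ran}(\operatorname{Id}-R)$, then $\sum_n\|R^nx-R^{n+1}x-v_R\|^2<+\infty$.

*Proof.* See [19], [2] and [13, Proposition 2.5]. ∎

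**Fact 2.2.** The operators $T$ and $T_{\rm DR}$ are averaged, $\operatorname{Fix}T=Z$, and $\operatorname{ran}(\operatorname{Id}-T)=\operatorname{ran}(\operatorname{Id}-T_{\rm DR})$. Hence $v:=v_T=v_{T_{\rm DR}}$. The set of *normal solutions* is $Z_v=\operatorname{Fix}(v+T)$. If $X$ is finite-dimensional, then $\overline{\operatorname{ran}}(\operatorname{Id}-T)=\overline{\operatorname{ran}A+\operatorname{ran}B}$.

*Proof.* See [11] and [13, Propositions 3.4 and 4.1, Theorems 4.2 and 5.3]. ∎

**Fact 2.3.** Let $f\colon X\to\mathbb R$ be convex and differentiable, with $L$-Lipschitz gradient. Then, for all $x,y\in X$,
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2 .$$

*Proof.* See [15, Theorem 2.1.5] or [4, Theorem 18.15]. ∎

**Fact 2.4.** Every monotone operator has a maximally monotone extension. Every firmly nonexpansive map on a subset of $X$ extends to a firmly nonexpansive map on $X$. Every firmly nonexpansive map on $X$ is the resolvent of a maximally monotone operator.

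*Proof.* See [4, Chapters 20 and 23]. ∎

## 3 The forward-backward operator and the shadow sequence

The identity in the next lemma goes back to [11]. It also underlies the Douglas–Rachford envelope of [18].

**Lemma 3.1.** Let $p,p'\in X$, and set $z:=p+Ap$ and $z':=p'+Ap'$. Then:

1. $T_{\rm DR}z=Tp+Ap$; equivalently, $Sp+ASp=Tp+Ap$.
2. $\|T_{\rm DR}z-T_{\rm DR}z'\|^2+2\langle p-p',Ap-Ap'\rangle\le\|z-z'\|^2$.

*Proof.* (1): We have $J_Az=p$ and $2J_Az-z=p-Ap$.

(2): Set $h:=p-p'$, $\delta:=Ap-Ap'$ and $q:=Tp-Tp'$. Monotonicity of $B$ gives $\langle q,h-\delta-q\rangle\ge0$. By (1), the right side minus the left side equals
$$\|h+\delta\|^2-\|q+\delta\|^2-2\langle h,\delta\rangle=\|h-q\|^2+2\langle q,h-\delta-q\rangle\ge0.\qquad∎$$

Given $x_0,p_0\in X$, we write from now on

$$\boxed{x_n:=T^nx_0,\qquad p_n:=S^np_0,\qquad z_n:=p_n+Ap_n=T_{\rm DR}^nz_0,\qquad e_n:=p_n-x_n.}$$

We also abbreviate

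$$\begin{aligned}
h_n&:=p_{n+1}-p_n, & \delta_n&:=Ap_{n+1}-Ap_n, & d_n&:=p_n-Tp_n,\\
g_n&:=x_n-x_{n+1}, & w_n&:=Ax_n-Ax_{n+1}, & s_n&:=Ap_n-Ax_n,\\
r_n&:=Ap_{n+1}-Ax_n, & \beta_n&:=e_n-e_{n+1}-r_n .
\end{aligned}$$

By Lemma 3.1(1),
$$Tp_n=p_{n+1}+\delta_n,\qquad d_n=z_n-z_{n+1}=-h_n-\delta_n. \tag{1}$$

**Proposition 3.2.** For every $n\in\mathbb N$ the following hold:

1. $\|d_{n+1}\|^2+2\langle h_n,\delta_n\rangle\le\|d_n\|^2$.
2. $\|e_{n+1}\|^2\le\|e_n-r_n\|^2+\|\delta_n\|^2-\|\beta_n-\delta_n\|^2$.
3. $2\sum_{k}\|\delta_k\|^2\le\|d_0\|^2-\|v\|^2$.
4. $\|g_{n+1}\|^2+\|w_n\|^2\le\|g_n\|^2$.

*Proof.* (1): Apply Lemma 3.1(2) to $p_n$ and $p_{n+1}$.

(2): By equation (1),
$$p_n-p_{n+1}-Ap_{n+1}=p_n-Ap_n-Tp_n\in B(p_{n+1}+\delta_n).$$
Moreover, $x_n-x_{n+1}-Ax_n\in Bx_{n+1}$. These two values of $B$ differ by $\beta_n$, so $\langle e_{n+1}+\delta_n,\beta_n\rangle\ge0$. Therefore
$$\|e_n-r_n\|^2=\|e_{n+1}+\beta_n\|^2\ge\|e_{n+1}\|^2-2\langle\delta_n,\beta_n\rangle+\|\beta_n\|^2 .$$

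(3): Telescope item (1), using $\langle h_k,\delta_k\rangle\ge\|\delta_k\|^2$ and $\|d_k\|\ge\|v\|$.

(4): Since $J_B$ is nonexpansive and $A$ is firmly nonexpansive, $\|g_{n+1}\|^2\le\|g_n-w_n\|^2\le\|g_n\|^2-\|w_n\|^2$. ∎

## 4 The gradient case

**Theorem 4.1.** Suppose that $A=\nabla f$, where $f\colon X\to\mathbb R$ is convex. Then, for every $n\in\mathbb N$,
$$\|e_{n+1}\|^2+\|d_{n+1}\|^2+\|s_n\|^2\le\|e_n\|^2+\|d_n\|^2. \tag{2}$$
Consequently, for every $x\in X$,
$$\|S^nx-T^nx\|^2+\sum_{k<n}\|AS^kx-AT^kx\|^2\le\|x-Tx\|^2-\|v\|^2. \tag{3}$$

*Proof.* Apply Fact 2.3 with $L=1$ to the pairs $(x_n,p_n)$, $(p_n,p_{n+1})$ and $(p_{n+1},x_n)$, and add. The function values cancel. Since $x_n-p_{n+1}=-e_n-h_n$, we obtain
$$2\langle e_n,r_n\rangle+2\langle h_n,\delta_n\rangle\ge\|s_n\|^2+\|\delta_n\|^2+\|r_n\|^2. \tag{4}$$
Proposition 3.2(2) and (4) yield
$$\|e_{n+1}\|^2\le\|e_n\|^2-2\langle e_n,r_n\rangle+\|r_n\|^2+\|\delta_n\|^2\le\|e_n\|^2+2\langle h_n,\delta_n\rangle-\|s_n\|^2 .$$
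Adding Proposition 3.2(1) gives (2). For (3), take $x_0=p_0=x$, telescope, and use $\|d_n\|\ge\|v\|$. ∎

**Remark 4.2 (step sizes).** Suppose that $f$ is convex with $L$-Lipschitz gradient, and run both methods on $(\gamma\nabla f,\gamma B)$ from $x$.

If $0<\gamma\le1/L$, then Theorem 4.1 applies. Since $x=J_{\gamma B}(x+\gamma b)$ for every $b\in Bx$, we get
$$\sup_n\|S^nx-T^nx\|\le\gamma\inf_{b\in Bx}\|\nabla f(x)+b\| .$$

Now suppose that $\ell:=\gamma L\in\,]1,2[$, and set $\mu:=1/\ell$. Proposition 3.2(1)&(2) remain valid, because their proofs use only that $A$ is single-valued and maximally monotone. The right side of (4) acquires the factor $\mu$. Since $r_n=s_n+\delta_n$, maximizing over $s_n$ gives
$$\|e_{n+1}\|^2-\|e_n\|^2\le2\langle h_n,\delta_n\rangle+\tfrac{(1-\mu)(3\mu-1)}{2\mu-1}\|\delta_n\|^2 .$$
Using $\|\delta_n\|^2\le\ell\langle h_n,\delta_n\rangle$ and Proposition 3.2(1), we conclude that
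$$\sup_n\|S^nx-T^nx\|^2\le\Big(1+\tfrac{(\ell-1)(3-\ell)}{2(2-\ell)}\Big)\|x-Tx\|^2 .$$

**Example 4.3 (the constant in (3) is optimal).** Suppose that $X=\mathbb R^2$ and $B=0$, and let $\varepsilon\in\,]0,\tfrac12[$. Then there exist a compact convex set $C$ and a point $x\notin\operatorname{Fix}T$ such that, with $A=P_C=\nabla(\tfrac12\|\cdot\|^2-\tfrac12d_C^2)$,
$$\lim_n\|S^nx-T^nx\|\ge(1-\varepsilon)\|x-Tx\| .$$

*Proof.* Identify $X$ with $\mathbb C$. Set $\nu_{-1}:=0$, $\nu_0:=\varepsilon$ and $m_0:=c_0:=1$. Define $\rho_0$ by $\rho_0(1-\cos\varepsilon)=4+2/\varepsilon$, and set $y_0:=\rho_0\mathrm e^{\mathrm i\nu_0}$. Recursively, set
$$m_{n+1}:=m_n\cos(\nu_n-\nu_{n-1}),\qquad c_{n+1}:=m_{n+1}\mathrm e^{\mathrm i\nu_n},\qquad y_{n+1}:=y_n-1-c_{n+1}=:\rho_{n+1}\mathrm e^{\mathrm i\nu_{n+1}} .$$
We claim that
$$0<\nu_n<\pi,\qquad0<\nu_n-\nu_{n-1}\le\varepsilon,\qquad0<m_n\le1,\qquad\rho_n(1-\cos\nu_n)\ge4+2/\varepsilon. \tag{5}$$
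This holds for $n=0$. If it holds for $n$, then $\rho_n\ge2+1/\varepsilon$ and $0<m_{n+1}\le1$. Moreover, $\operatorname{Im}y_{n+1}=(\rho_n-m_{n+1})\sin\nu_n>0$ and
$$\mathrm e^{-\mathrm i\nu_n}y_{n+1}=(\rho_n-m_{n+1}-\cos\nu_n)+\mathrm i\sin\nu_n. \tag{6}$$
The real part in (6) is at least $1/\varepsilon$, which gives the first two assertions for $n+1$. It is also at most $\rho_{n+1}$, so
$$\rho_{n+1}-\operatorname{Re}y_{n+1}\ge(\rho_n-m_{n+1}+1)(1-\cos\nu_n)\ge\rho_n(1-\cos\nu_n).$$
This proves (5).

Since $\rho_n\le\rho_0+2n$, equation (6) gives $\tan(\nu_{n+1}-\nu_n)\ge\sin\nu_n/(\rho_0+2n+1)$. The left side is summable, hence $\nu_n\uparrow\pi$. Furthermore,
$$m:=\lim_n m_n\ge1-\tfrac12\sum_k(\nu_k-\nu_{k-1})^2\ge1-\pi\varepsilon/2 .$$

Set $C:=\overline{\operatorname{conv}}\{1+c_k\mid k\in\mathbb N\}$. Because $c_{k+1}-c_k=\mathrm i\,m_k\sin(\nu_k-\nu_{k-1})\mathrm e^{\mathrm i\nu_k}$, the number $\langle y_n,c_{k+1}-c_k\rangle$ has the sign of $n-k$. Hence
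$$y_n\in N_C(1+c_n)\cap N_C(1+c_{n+1}). \tag{7}$$
Put $x_n:=y_n+1+c_n$ and $p_n:=y_n+2$, so that $x:=x_0=p_0$. By (7), $P_Cx_n=1+c_n$, and so $Tx_n=y_n=x_{n+1}$.

Next, $p_{n+1}-(1+c_{n+1})=y_n-2c_{n+1}$ is a positive multiple of $y_n$. By (7), $P_Cp_{n+1}=1+c_{n+1}$. Hence $p_{n+1}+Ap_{n+1}=p_n=Tp_n+Ap_n$; that is, $p_{n+1}=Sp_n$.

Finally, $x-Tx=2$ and $p_n-x_n=1-c_n\to1+m\ge2(1-\varepsilon)$. ∎

**Remark 4.4.** Theorem 4.1 cannot be proved by comparing each algorithm with the flow of $\dot u\in-(A+B)u$. Take $X=\mathbb C$, $A=0$ and $Bx=\mathrm i\gamma x$, with $\gamma>0$. Then $\|x-Tx\|\le\gamma\|x\|$ and $S^nx=T^nx\to0$, while the flow stays on the circle of radius $\|x\|$. Thus, as $\gamma\downarrow0$, the distance to the flow exceeds every fixed multiple of $\|x-Tx\|$.

**Example 4.5 (the governing sequence may drift away).** Suppose that $X=\mathbb R^2$, that $A=P_U$ with $U:=\{(\xi_1,\xi_2)\mid\xi_1>0,\ \xi_2\ge1/\xi_1\}$, and that $B=N_{\{0\}\times\mathbb R}$. Then $\|T_{\rm DR}^nz-T^nx\|\to+\infty$ for all $x,z\in X$.

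*Proof.* Take $x_0=x$ and $p_0=J_Az$. Since $\operatorname{ran}B=\mathbb R\times\{0\}$, Fact 2.2 gives $v=0$, and so $d_n\to0$. As $d_n-Ap_n\in\operatorname{ran}B$, the second coordinate of $Ap_n\in U$ tends to $0$. Hence $\|Ap_n\|\to+\infty$. Finally, $z_n-x_n=e_n+Ap_n$, and $(e_n)_{n\in\mathbb N}$ is bounded by (2). ∎

## 5 The general case

**Proposition 5.1.** For every $x\in X$ and every $n\in\mathbb N$,
$$\|S^nx-T^nx\|^2\le\tfrac n2\big(\|x-Tx\|^2-\|v\|^2\big).$$
Moreover, for all $x,z\in X$, both $\|J_AT_{\rm DR}^nz-T^nx\|$ and $\|T_{\rm DR}^nz-T^nx\|$ are $o(\sqrt n)$.

*Proof.* By (1), $\|e_{n+1}\|=\|Tp_n-Tx_n-\delta_n\|\le\|e_n\|+\|\delta_n\|$. Hence both $\|e_n\|-\|e_0\|$ and $\|Ap_n-Ap_0\|$ are at most $\sum_{k<n}\|\delta_k\|$. The first claim now follows from Proposition 3.2(3) and the Cauchy–Schwarz inequality. The second follows because the partial sums of a square-summable sequence are $o(\sqrt n)$. ∎

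On the real line every firmly nonexpansive map is the derivative of a convex function, so Theorem 4.1 applies. In the plane, the elementary rate of Proposition 5.1 is already the best possible.

**Theorem 5.2.** Suppose that $X=\mathbb R^2$, and let $(\varepsilon_n)_{n\in\mathbb N}$ be positive numbers tending to $0$. Then there exist a firmly nonexpansive $A$ and a maximally monotone $B$ such that, for all $x,z\in X$,
$$\limsup_n\frac{\|J_AT_{\rm DR}^nz-T^nx\|}{\varepsilon_n\sqrt n}=+\infty .$$

*Proof.* We give $A$ a nearly skew part and let $B$ cancel it. The forward-backward orbit does not see this part, but the shadow does.

*Step 1: a profile.* Set $c:=1/100$, and set $c_k:=2^{-k}c$ for $k\ge1$. Choose positive integers $N_k$ such that $c_k\sqrt{N_k}\to+\infty$ and $\varepsilon_n\le c_k/(80k)$ whenever $n\ge N_k$. For $t\ge0$, set
$$\psi(t):=\sum_{k\ge1}c_k\sqrt{N_k}\,\big(1-\mathrm e^{-t/N_k}\big),\qquad\theta:=\psi',\qquad\varphi:=\theta^2+\psi|\theta'|,\qquad\Phi(t):=\int_0^t\varphi .$$
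The function $\psi$ is increasing, concave and of class $C^2$. Using $1-\mathrm e^{-s}\le\sqrt s$ and $\sqrt s\,\mathrm e^{-s}\le1$ term by term, we get
$$\psi(t)\le c\sqrt t,\qquad\theta\le c,\qquad\sqrt t\,\theta(t)\le c,\qquad\sqrt t\,|\theta'(t)|\le c .$$
Minkowski's inequality gives $\int_0^\infty\theta^2\le c^2/2$. Since $\varphi=2\theta^2-(\psi\theta)'$, it follows that $0\le\varphi\le2c^2$ and $0\le\Phi\le c^2$.

*Step 2: the operators.* On the convex set $\Omega:=\{(t,u)\mid t\ge0,\ |u|\le\psi(t)\}$, define
$$K(t,u):=(-\theta(t)u,\ \psi(t)),\qquad Q(t,u):=(\Phi(t),\ \theta(t)^2u).$$
For $h=(h_1,h_2)$ the derivatives are
$$K'h=(-\theta'uh_1-\theta h_2,\ \theta h_1),\qquad Q'h=(\varphi h_1,\ 2\theta\theta'uh_1+\theta^2h_2).$$
Set $q:=\varphi h_1^2+\theta^2h_2^2$. On $\Omega$ we have $|\theta'u|\le\varphi$ and $\theta^2\le\varphi$. Therefore
$$|\langle h,K'h\rangle|\le q,\qquad\|K'h\|^2\le2q,\qquad\langle h,Q'h\rangle\ge(1-\sqrt\varphi)q,\qquad\|Q'h\|^2\le2\varphi q .$$
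Take two points of $\Omega$ with difference $h$. Let $\Delta$ denote the corresponding difference of values, and let $\bar q$ be the mean of $q$ over the segment joining the two points. Integration gives
$$|\langle h,\Delta K\rangle|\le\bar q,\qquad\|\Delta K\|\le\sqrt{2\bar q},\qquad\langle h,\Delta Q\rangle\ge0.98\,\bar q,\qquad\|\Delta Q\|\le0.02\sqrt{\bar q}.$$
On $\Omega$, set $A:=K+4Q$ and $M:=6Q-(1,0)$. Then
$$\langle h,\Delta A\rangle\ge2.92\,\bar q\ge(1.5)^2\bar q\ge\|\Delta A\|^2$$
and
$$\langle h-\Delta M,\ \Delta M-\Delta A\rangle\ge0.96\,\bar q-(0.12)(1.5)\,\bar q\ge0 .$$
By Fact 2.4, $A$ extends to a firmly nonexpansive map on $X$, and there is a maximally monotone $B$ with $My-Ay\in B(y-My)$ for every $y\in\Omega$. For this pair, $T=\operatorname{Id}-M$ on $\Omega$.

*Step 3: the orbits.* Take $x_0=p_0=0$. Then $x_n=(t_n,0)$ with $t_{n+1}=t_n+1-6\Phi(t_n)$, so $0.99n\le t_n\le n$. Write $p_n=(\sigma_n,u_n)$. Fix $k$, and set $N:=N_k$ and $R:=c_k\sqrt N\le N/100$. Suppose that
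$$\|e_n\|\le R/40\quad\text{whenever }N\le n\le4N. \tag{8}$$
For these $n$ we have $\sigma_n\ge N/2$ and
$$|u_n|\le R/40<(1-\mathrm e^{-1/2})R\le\psi(\sigma_n),$$
so $p_n\in\Omega$. Let $\zeta_n$ be the second coordinate of $z_n=p_n+Ap_n$. Using (1), we find that
$$\zeta_n=\psi(\sigma_n)+\big(1+4\theta(\sigma_n)^2\big)u_n,\qquad\zeta_{n+1}-\zeta_n=-6\theta(\sigma_n)^2u_n .$$
Since $\theta(\sigma_n)^2\le\min\{c^2,2c^2/N\}$, it follows that
$$\psi(\sigma_{4N})-\psi(\sigma_N)\le\big(2(1+4c^2)+36c^2\big)R/40<0.06R .$$
On the other hand, $\sigma_N\le2N$ and $\sigma_{4N}\ge3N$. Hence
$$\psi(\sigma_{4N})-\psi(\sigma_N)\ge(\mathrm e^{-2}-\mathrm e^{-3})R>0.08R,$$
a contradiction.

Thus (8) fails, and there is $n_k\in[N_k,4N_k]$ with
$$\|e_{n_k}\|>c_k\sqrt{N_k}/40\ge k\,\varepsilon_{n_k}\sqrt{n_k}.$$
In particular, $\|e_{n_k}\|\to+\infty$. By nonexpansiveness, changing the starting points alters $e_n$ only by a bounded sequence. ∎

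## 6 Linear operators

In this section

$$\boxed{A\text{ is linear.}}$$

Set
$$\langle x,y\rangle_A:=\tfrac12\big(\langle Ax,y\rangle+\langle Ay,x\rangle\big),\qquad\omega(x,y):=\tfrac12\big(\langle Ax,y\rangle-\langle Ay,x\rangle\big),\qquad|x|_A:=\sqrt{\langle x,Ax\rangle}.$$
Then $\|Ax\|\le|x|_A\le\|x\|$. Since $\omega(x,y)=\langle x,y\rangle_A-\langle Ay,x\rangle$, we have
$$|\omega(x,y)|\le2\|x\|\,|y|_A. \tag{9}$$
Recall that $A$ is *angle-bounded* on a subspace $Y$, with constant $\tau$, if $|\omega(x,y)|\le\tau|x|_A|y|_A$ for all $x,y\in Y$.

**Lemma 6.1.** If $A$ is angle-bounded on a subspace $Y$ of finite codimension, then it is angle-bounded on $X$.

*Proof.* By (9) and antisymmetry, $\omega$ is separately continuous for the seminorm $|\cdot|_A$. We may therefore assume that $Y$ is closed for this seminorm. Write $X=Y\oplus F$, and let $\Pi$ be the projection onto $F$ along $Y$. The $|\cdot|_A$-distance to $Y$ is a norm on the finite-dimensional space $F$. Hence $\|\Pi x\|\le C|x|_A$ for some constant $C$. Now apply the hypothesis and (9) to
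$$\omega(x,y)=\omega(x-\Pi x,y-\Pi y)+\omega(\Pi x,y)+\omega(x-\Pi x,\Pi y).\qquad∎$$

**Theorem 6.2.** The following are equivalent:

1. $A$ is angle-bounded on $X$.
2. There is $\kappa\ge0$ such that $\sup_n\|S^nx-T^nx\|\le\kappa\|x-Tx\|$ for every maximally monotone $B$ and every $x\in X$.
3. $(S^nx-T^nx)_{n\in\mathbb N}$ is bounded for every maximally monotone $B$ and every $x\in X$.

If (1) holds with constant $\tau$, then (2) holds with $\kappa=\sqrt{1+\tau^2/2}$.

*Proof.* "(1)⇒(2)": Here $r_n=A(e_n+h_n)$ and $\delta_n=Ah_n$. By Proposition 3.2(2),
$$\begin{aligned}\|e_{n+1}\|^2-\|e_n\|^2&\le-2\langle e_n,A(e_n+h_n)\rangle+|e_n+h_n|_A^2+|h_n|_A^2\\&=-|e_n|_A^2+2\omega(e_n,h_n)+2|h_n|_A^2\\&\le(2+\tau^2)|h_n|_A^2 .\end{aligned}$$
By Proposition 3.2(1), $2\sum_n|h_n|_A^2\le\|d_0\|^2$. Now sum over $n$.

"(2)⇒(3)": Clear.

"(3)⇒(1)": Suppose that $A$ is not angle-bounded. By Lemma 6.1, we can choose two-dimensional subspaces $V_1,V_2,\dots$ inductively so that

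- $A$ is not angle-bounded with constant $20+k$ on $V_k$, and
- $V_k$ is orthogonal to $V_j+AV_j+A^*V_j+A^*AV_j$ for all $j<k$.

The spaces $V_k+AV_k$ are then mutually orthogonal.

Since $\omega$ does not vanish on $V_k$, (9) shows that $\langle\cdot,\cdot\rangle_A$ is an inner product on $V_k$. Take a basis $(u_k,u_k')$ of $V_k$ that is orthonormal for this inner product and satisfies $t_k:=\omega(u_k,u_k')>20+k$. Rotating the basis preserves $t_k$, and a quarter turn exchanges the norms of its two vectors. So we may assume that $\|u_k\|=\|u_k'\|=:\lambda_k^{-1/2}$. Note that $t_k=\langle Au_k,u_k'\rangle\le\lambda_k^{-1/2}$.

Define a linear map $M$ on the span $V$ of all the $V_k$ by
$$Mu_k:=2\lambda_ku_k,\qquad Mu_k':=\tfrac3{t_k}Au_k-\lambda_ku_k' .$$
Let $y=\xi u_k+\eta u_k'$, and set $\rho^2:=\xi^2+\eta^2=|y|_A^2$. Then
$$\langle y,My-Ay\rangle=\rho^2+\xi\eta\big(3/t_k+\lambda_k\langle u_k,u_k'\rangle\big)\ge0.4\rho^2 .$$
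Also $\|My\|\le(2|\xi|+4|\eta|)/t_k\le\rho/4$ and $\|Ay\|\le\rho$. Hence
$$\langle y-My,\ My-Ay\rangle\ge\big(0.4-\tfrac5{16}\big)\rho^2\ge0 .$$
By orthogonality, the left side is nonnegative for every $y\in V$. Consequently, $J(y-Ay):=y-My$ defines a linear firmly nonexpansive map on $(\operatorname{Id}-A)V$.

Extend $2J-\operatorname{Id}$ by continuity, and by zero on the orthogonal complement of its domain. This extends $J$ to a linear firmly nonexpansive map on $X$. It also extends $M$ to the monotone operator $\operatorname{Id}-J(\operatorname{Id}-A)$.

For $b\in X$, let $B$ be the maximally monotone operator with $J_B=J-b$, and take $x_0=p_0=0$. By (1),
$$x_{n+1}-x_n=-Mx_n-b,\qquad(\operatorname{Id}+A)(p_{n+1}-p_n)=-Mp_n-b. \tag{10}$$
Each $e_n$ is a bounded linear function of $b$. By (3) and the uniform boundedness principle, there is $\kappa$ such that $\|e_n\|\le\kappa\|b\|$ for all $n$ and $b$.

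Fix $k$, drop the index, and take $b:=-3u-Au$. The orbits grow at most linearly, so we may form their averages $\hat x$ and $\hat p$ with the weights $\lambda(1+\lambda)^{-n-1}$, which sum to $1$. Averaging (10) gives
$$(\lambda\operatorname{Id}+M)\hat x=-b=(\lambda\operatorname{Id}+\lambda A+M)\hat p .$$
Both operators are strongly monotone, hence injective. Substitution therefore shows that $\hat p=u/\lambda$ and $\hat x=u/\lambda+tu'/3$. Thus
$$\tfrac t3\|u\|=\|\hat p-\hat x\|\le\kappa\|b\|\le4\kappa\|u\| .$$
This gives $20+k<t_k\le12\kappa$ for every $k$, which is absurd. ∎

**Remark 6.3.** If $X$ is finite-dimensional, then Lemma 6.1 with $Y=\{0\}$ shows that condition (1) always holds. So the operator $A$ in Theorem 5.2 must be nonlinear. On the complex space $\ell^2$, viewed as a real Hilbert space, the diagonal operator with entries $1/(1+\mathrm ik)$ is firmly nonexpansive but not angle-bounded. We do not know a characterization like Theorem 6.2 for nonlinear $A$.

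## 7 Consequences for convergence

We now drop the assumption that $A$ is linear.

**Lemma 7.1.** Suppose that $\bar x\in Z_v$, let $y\in X$, and let $m\ge1$. Then:

1. $T^n\bar x=S^n\bar x=\bar x-nv$ and $A(\bar x-nv)=A\bar x$ for every $n$.
2. Both $\|T^ny+nv-\bar x\|$ and $\|S^ny+nv-\bar x\|$ are at most $2\|y-\bar x\|$. Moreover, $AS^ny\to A\bar x$.
3. $\langle v,a+b\rangle\ge\|v\|^2$ for all $a\in\operatorname{ran}A$ and $b\in\operatorname{ran}B$.
4. The numbers $\langle v,T^ny-T^{n+1}y-v\rangle$ are nonnegative, and their sum is at most $\|y+mv-\bar x\|^2/(2m)$.

*Proof.* (1): Take $x_0=\bar x$, so that $g_0=v$. Proposition 3.2(4) and the minimality of $v$ give $g_n=v$ and $w_n=0$ for every $n$. The claim about $S$ follows from Lemma 3.1(1).

(2): The maps $T^n$ and $S^n=J_AT_{\rm DR}^n(\operatorname{Id}+A)$ are $2$-Lipschitz, so the bounds follow from item (1). Telescoping Lemma 3.1(2) along the orbits of $y$ and $\bar x$ gives $\sum_n\|AS^ny-A\bar x\|^2<+\infty$.

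(3): For $n\ge1$, the values $A\bar x$ and $v-A\bar x$ are taken at $\bar x-nv$ by $A$ and $B$, respectively. Use monotonicity, divide by $n$, and let $n\to\infty$. This gives $\langle v,a-A\bar x\rangle\ge0$ and $\langle v,b-v+A\bar x\rangle\ge0$. Now add.

(4): Nonnegativity follows from the projection theorem. Set $\eta_n:=T^ny-\bar x+(m+n)v$. The inequality $\|T^{n+1}y-T\bar x\|\le\|T^ny-\bar x\|$ reads
$$\|\eta_{n+1}-(m+n)v\|\le\|\eta_n-(m+n)v\| .$$
Equivalently, $2(m+n)\langle v,\eta_n-\eta_{n+1}\rangle\le\|\eta_n\|^2-\|\eta_{n+1}\|^2$. Now telescope. ∎

**Theorem 7.2.** Suppose that $A$ is the gradient of a convex function, or that $Z_v\ne\varnothing$. Then, for every $x\in X$,
$$\lim_m\sup_n\|S^{m+n}x-T^nS^mx\|=0\qquad\text{and}\qquad\lim_m\sup_n\|T^{m+n}x-S^nT^mx\|=0 .$$

*Proof.* Take $x_0=p_0=y$, where $y=S^mx$ or $y=T^mx$. In both cases we must show that $\sup_n\|e_n\|\to0$ as $m\to\infty$.

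If $A$ is a gradient, this follows from (3), because $y-Ty\to v$ by (1) and Fact 2.1(1).

Now let $\bar x\in Z_v$. Firm nonexpansiveness of $A$ gives $\langle e_n+h_n,r_n\rangle\ge\|r_n\|^2$. Hence, by Proposition 3.2(2),
$$\|e_{n+1}\|^2-\|e_n\|^2\le2\langle h_n,r_n\rangle-\|r_n\|^2+2\langle\beta_n,\delta_n\rangle-\|\beta_n\|^2. \tag{11}$$
We estimate the right side in two ways. First, completing squares yields
$$\|e_{n+1}\|^2-\|e_n\|^2\le\|h_n+v\|^2+\|\delta_n\|^2-2\langle v,r_n\rangle. \tag{12}$$
Second, $h_n=-g_n-r_n-\beta_n$ and $r_n-\delta_n=s_n$. So the right side of (11) equals
$$-2\langle g_n,r_n\rangle-3\|r_n\|^2-2\langle\beta_n,s_n\rangle-\|\beta_n\|^2\le-2\langle g_n,r_n\rangle-3\|r_n\|^2+\|s_n\|^2 .$$
Since $s_{n+1}=r_n+w_n$, we obtain
$$\begin{aligned}\|e_{n+1}\|^2+\|s_{n+1}\|^2-\|e_n\|^2-\|s_n\|^2&\le-2\langle g_n-w_n,r_n\rangle-2\|r_n\|^2+\|w_n\|^2\\&\le\tfrac12\|g_n-v-w_n\|^2+\|w_n\|^2-2\langle v,r_n\rangle.\end{aligned} \tag{13}$$

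We have $g_n+r_n=Ap_{n+1}+(g_n-Ax_n)\in\operatorname{ran}A+\operatorname{ran}B$. Lemma 7.1(3) thus gives $-\langle v,r_n\rangle\le\langle v,g_n-v\rangle$. Sum (12) and (13), recall that $e_0=s_0=0$, and use Lemma 7.1(2)&(4). This gives
$$\sup_n\|e_n\|^2\le\frac{4\|x-\bar x\|^2}{m}+\min\{\Sigma_S(y),\Sigma_T(y)\},$$
where
$$\Sigma_S(y):=\sum_n\big(\|h_n+v\|^2+\|\delta_n\|^2\big),\qquad\Sigma_T(y):=\sum_n\big(\tfrac12\|g_n-v-w_n\|^2+\|w_n\|^2\big).$$
The series $\Sigma_S(y)$ depends only on the $S$-orbit of $y$, and $\Sigma_T(y)$ only on its $T$-orbit. Both converge, by (1), Fact 2.1(3) and Proposition 3.2(3)&(4). Finally, $\Sigma_S(S^mx)$ and $\Sigma_T(T^mx)$ are the $m$th tails of $\Sigma_S(x)$ and $\Sigma_T(x)$, so they tend to $0$. ∎

The passage from almost-orbits to convergence in the next proof is the standard one (see [17], [12] and [1]).

**Corollary 7.3.** The following hold:

1. Under the hypothesis of Theorem 7.2, $(T^nx+nv)_{n\in\mathbb N}$ converges strongly for every $x$ if and only if $(S^nx+nv)_{n\in\mathbb N}$ does. If $Z_v\neq\varnothing$, this is also equivalent to strong convergence of $(T_{\rm DR}^nz+nv)_{n\in\mathbb N}$ for every $z$. The same statements hold for weak convergence.
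2. For arbitrary $A$ and $B$, the sequence $(T^nx)_{n\in\mathbb N}$ converges strongly for every $x$ if and only if $(T_{\rm DR}^nz)_{n\in\mathbb N}$ converges strongly for every $z$.
3. If $A$ is the gradient of a convex function and $Z=\varnothing$, then the two algorithms escape in the same directions: for all $x,z\in X$,
$$\frac{T^nx}{\|T^nx\|}-\frac{J_AT_{\rm DR}^nz}{\|J_AT_{\rm DR}^nz\|}\to0 .$$

*Proof.* (1): Suppose that $(T^ny+nv)_{n\in\mathbb N}$ converges for every $y$, and let $\varepsilon>0$. For large $m$, the sequence $(S^{m+n}x+(m+n)v)_{n\in\mathbb N}$ stays within $\varepsilon$ of the convergent sequence $(T^nS^mx+nv+mv)_{n\in\mathbb N}$. Hence $(S^nx+nv)_{n\in\mathbb N}$ is strongly (respectively, weakly) Cauchy, and so it converges. The converse is symmetric. For $T_{\rm DR}$, use $z_n=p_n+Ap_n$ and Lemma 7.1(2).

(2): By Fact 2.2, either statement forces $v=0$ and $Z_v=Z\ne\varnothing$. Now apply item (1).

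(3): By Fact 2.1(2), $\|x_n\|\to+\infty$, while $(e_n)_{n\in\mathbb N}$ is bounded by inequality (2). ∎

**Remark 7.4.** Both alternatives in Corollary 7.3(2) occur for consistent problems. In finite dimensions convergence is always strong. On the other hand, the method of alternating projections is a forward-backward iteration [13, Example 3.9], and it can fail to converge strongly [10]. So can the proximal point algorithm [9], which is the case $A=0$.
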